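# Stability of Minimal Robust Invariant Sets for Discrete-Time Systems: $C^2$-Generic Certificates for Locally Invertible Maps and a Smooth Counterexample to the Sard Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-function methods for safe robust domains of attraction (DOAs) take two things as given: an $\ell_p$-stable robust invariant set (RIS), and an initial region of attraction (ROA). We ask whether these are typically available for the system $x_{k+1}=f(x_k)+w_k$ with $\|w_k\|\le\delta$ in the Euclidean norm. First, fix any dimension, any $\delta>0$ and any $\alpha\in[0,1)$. Among the locally invertible maps with a given compact trapping region, an open and dense set in the $C^{2,\alpha}$ topology has every minimal RIS in that region exponentially stable. Each such RIS has a finite certificate that yields an ROA. Second, varying $\delta$ alone need not produce stability, even for smooth maps. For every $p$, we construct a noninvertible $C^\infty$ map, in a dimension depending on $p$, whose only minimal RIS fails to be $\ell_p$-stable for every $\delta$ in an interval. Thus the analogue of Sard's theorem for RISs is false.

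## I. Introduction

A persistent full-dimensional disturbance prevents robust convergence to an equilibrium. The smallest sets to which trajectories can robustly converge are then the minimal robust invariant sets (RISs). These sets have interior, are usually nonsmooth, and are rarely known explicitly. Any computation of their domains of attraction (DOAs) depends on whether, and how fast, they attract.

Serry, Fitzsimmons and Liu [1] characterize the safe robust DOA by set-based value functions and certify neural estimates of it. They assume that the RIS is uniformly locally $\ell_p$-stable and that an initial region of attraction (ROA) is supplied. They identify the systematic construction of such a region for nonsingleton RISs as an open problem [1, Remark 8]. Since stability questions can be undecidable [2], it is natural to ask what holds for typical systems.

Minimal invariant sets and their bifurcations are studied in [3], [4], and the linear case in [5]. Control-set theory gives qualitative statements for all but countably many disturbance bounds [6], without rates. The closest work is that of Kourliouros et al. [7]. They prove attraction and persistence when the boundary of the set is a $C^2$ hypersurface at which a certain boundary map is normally hyperbolic.

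There are two natural meanings of "typical". One may perturb the map. Without disturbances, hyperbolicity is not dense in the $C^2$ topology [8]. Alternatively, one may keep the map and vary the disturbance bound $\delta$. A neutral stationary point on the boundary of an RIS is a critical point of $\|x-f(x)\|$ with value $\delta$. For $C^\infty$ maps, Sard's theorem [9] excludes such points at almost every $\delta$. This suggests a *Sard property*: for every smooth map and almost every $\delta$, the minimal RISs are exponentially stable. Related Sard-type theorems hold in low-dimensional weak KAM theory [10].

We prove one result for each meaning, for additive disturbances in a Euclidean ball.

1. Among locally invertible maps with a given compact trapping region, exponential stability of all minimal RISs in that region holds on an open and dense set in $C^{2,\alpha}$, for every $\alpha<1$ and in every dimension (Theorem 6). It comes with a finite certificate that provides an initial ROA. No regularity of the RIS is assumed.
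2. The Sard property is false. For each $p$, there is a noninvertible $C^\infty$ map, in high dimension, whose only minimal RIS is not $\ell_p$-stable at any $\delta$ in an interval (Theorem 12).

The first proof traps the RIS between two nearby invariant sets and perturbs the map at the scale of the local gap between them. The second cannot use the usual counterexamples to Sard's theorem, which rely on finite smoothness [11]. Instead, it makes a smooth map run an infinite Tower of Hanoi whose disks store the digits of $\delta$.

Several ingredients come from elsewhere. The multipliers in Section IV are those of the boundary map of [7], and multi-step decrease conditions go back at least to [12]. Encoding stacks in piecewise affine maps follows [13], [14]. Our machine is inspired by real-time counters [15], by the self-similarity of the Tower of Hanoi [16], and by machines that behave self-similarly from every configuration [17]. The link between small eigenvalues and bounded sums along substitution sequences is classical; see [18].

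Section II fixes notation and Section III states the problem. Section IV develops the certificates, and Section V proves that they exist generically. Section VI constructs the counterexample, and Section VII concludes.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $[a;b]$ for $[a,b]\cap\mathbb Z$, and $s_+$ for $\max\{s,0\}$. An *$r$-ball* is a closed ball of radius $r>0$.

For a closed ball $\mathbb Y\subset\mathbb R^n$ and $\alpha\in[0,1)$, let $C^{2,\alpha}(\mathbb Y)$ be the closure of the smooth maps $\mathbb Y\to\mathbb R^n$ in the corresponding Hölder norm. For $\alpha=0$ this is $C^2(\mathbb Y)$. By interpolation, a sequence that is bounded in $C^3$ and converges in $C^2$ also converges in $C^{2,\alpha}$.

## III. Problem formulation

Consider the system
$$x_{k+1}=f(x_k)+w_k,\qquad \|w_k\|\le\delta, \tag{1}$$
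where $\delta>0$. Put $F(X)=f(X)+\delta\mathbb B$ and $\mathcal R(X,k)=F^k(X)$. An *RIS* is a nonempty compact set $\mathcal A$ with $F(\mathcal A)\subseteq\mathcal A$. It is *minimal* if it contains no other RIS. A *robust ROA* is an RIS containing $\mathcal A$ from which all trajectories converge to $\mathcal A$.

The RIS is *exponentially stable* if there are $M\ge1$ and $\vartheta<1$ such that
$$\operatorname{dist}(x_k,\mathcal A)\le M\vartheta^k\operatorname{dist}(x_0,\mathcal A)$$
along every trajectory starting in some neighborhood of $\mathcal A$. We need only two facts about the $\ell_p$ stability of [1, Assumption 1]. It follows from exponential stability, for every $p>0$. It implies that every trajectory starting near $\mathcal A$ satisfies
$$\sum_{k\ge0}\operatorname{dist}(x_k,\mathcal A)^p<\infty. \tag{2}$$

In Sections IV and V, we fix $\delta$, a compact set $\mathbb X$, and a closed ball $\mathbb Y$ containing $\mathbb X$ in its interior.

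**Assumption 1.** The map $f$ belongs to $C^{2,\alpha}(\mathbb Y)$, the matrix $Df(x)$ is invertible for all $x\in\mathbb X$, and $F(\mathbb X)\subset\operatorname{int}\mathbb X$.

These maps form an open set $\mathcal F^\alpha\subset C^{2,\alpha}(\mathbb Y)$. For a closed ball $Q\subset\operatorname{int}\mathbb X$ of positive radius, the smallest RIS containing $Q$ is
$$\mathcal A_f(Q)=\overline{\textstyle\bigcup_{k\ge0}\mathcal R(Q,k)}.$$
Every minimal RIS in $\mathbb X$ contains a $\delta$-ball, and is therefore of this form.

## IV. Certificates of stability

Let $\mathcal A=\mathcal A_f(Q)$ and $d=\operatorname{dist}(\cdot,\mathcal A)$. Put $K_f=\frac12(\|D^2f\|+\|Df\|^2/\delta)$, with suprema taken over $\mathbb Y$.

**Lemma 1** (proved in Appendix A). *For $x\in\mathbb X$ and $\|w\|\le\delta$,*
$$d(f(x)+w)\le\big(\|Df(x)^\top w\|/\delta+K_f\,d(x)\big)\,d(x).$$

Take finitely many states $q_1,\dots,q_m$, each reached from a point of $Q$ by a specified finite disturbance sequence. For $\varrho>0$, define
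$$d_m(x)=\min_i\|x-q_i\|,\qquad \mathbb E=\{d_m\le\varrho\},\qquad O_m=\{x:\min_i\|x-f(q_i)\|<\delta\}.$$
Then $d\le d_m$ and $O_m\subseteq\mathcal A$. Together with $N\in\mathbb N$ and $K>K_f$, these data form a *certificate* if every trajectory $x_0,\dots,x_N$ satisfies the following conditions.

- **(C1)** If $x_0\in Q$, then $d_m(x_k)<\varrho$ for all $k<N$.
- **(C2)** If $x_0\in\mathbb E$, then all $x_k$ lie in $\operatorname{int}\mathbb X$, and $d_m(x_N)<\varrho$.
- **(C3)** If $x_0\in\mathbb E$, then either some $x_k$ lies in $O_m$, or
$$\prod_{k<N}\big(\|Df(x_k)^\top w_k\|/\delta+K\,d_m(x_k)\big)<\tfrac12 .$$

The unknown set $\mathcal A$ does not appear in these conditions.

**Lemma 2.** *If a certificate exists, then $\mathcal A$ is exponentially stable, and $\bigcup_{k<N}\mathcal R(\mathbb E,k)$ is a robust ROA containing $\mathcal A$ in its interior. Having a certificate is an open condition on $f$.*

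*Proof.* By Lemma 1, (C2) and (C3), a trajectory from $\mathbb E$ has $x_N\in\mathbb E$ and $d(x_N)\le d(x_0)/2$. Each single step multiplies $d$ by at most $\|Df\|$. This gives exponential decay from $\mathbb E$.

By (C1) and (C2), all states reachable from $Q$ lie in the compact set
$$\mathcal R(\mathbb E,N)\cup\textstyle\bigcup_{k<N}\mathcal R(Q,k)\subset\operatorname{int}\mathbb E .$$
Hence $\mathcal A\subset\operatorname{int}\mathbb E$. Finally, the $q_i$ and $K_f$ depend continuously on $f$, and the conditions are strict inequalities over compact sets. ∎

Define the *front* of $\mathcal A$ by
$$\Gamma=\{y\in\mathcal A:\operatorname{dist}(y,f(\mathcal A))\ge\delta\}.$$
A *front step* is a pair $(x,y)\in\Gamma^2$ with $\|y-f(x)\|=\delta$. Its *multiplier* is $\lambda(x,y)=\|Df(x)^\top(y-f(x))\|/\delta$.

**Lemma 3.** *Suppose that a continuous function $e\ge0$ satisfies $\lambda(x,y)e(x)<e(y)$ on every front step. Then certificates exist with arbitrarily small $\varrho$.*

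*Proof.* The front steps form a compact set. On it, $e(y)$ has a positive minimum and $\lambda e(x)\le\vartheta e(y)$ for some $\vartheta<1$. So there is $N$ such that the multipliers have product below $1/4$ along every $N$-step trajectory in $\Gamma$.

Choose reachable states $q_1,q_2,\dots$ dense in $\mathcal A$. Let $\varrho\to0$ and $m\to\infty$ in such a way that $d_m\le d+\varrho/4$. Condition (C1) holds, and eventually $\mathbb E\subset\operatorname{int}\mathbb X$.

If (C3) failed along a subsequence, the offending trajectories would accumulate on a trajectory in $\mathcal A$ that avoids every $O_m$. That trajectory would lie in $\Gamma$ and have multiplier product at least $1/2$, which is impossible. So (C3) eventually holds. Lemma 1 then gives $d_m(x_N)\le3\varrho/4$, which proves (C2). ∎

**Remark 1.** If $\mathcal A$ lies in an open safe set, the resulting ROA is safe for small $\varrho$. The initial points, disturbances and constants in a certificate can be taken rational. Given convergent interval enclosures of $f$ and its first two derivatives, branch and bound verifies any valid certificate in finite time. Running these checks in parallel over all rational data therefore terminates whenever a certificate exists.

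## V. Generic exponential stability

Fix a smooth $f\in\mathcal F^\alpha$ and a ball $Q$, centered at the origin without loss of generality. We approximate $f$ by maps to which Lemma 3 applies.

### A. Two nested invariant sets

There is $K\ge1$ such that every map $g$ that is $C^2$-close to $f$ is $K$-Lipschitz on $\mathbb Y$ and has the following property. For $x,x+u\in\mathbb X$ and $\|y-g(x)\|\ge\delta$,
$$\|y-g(x+u)\|\le\|y-g(x)\|-\lambda\,\nu\cdot u+\lambda K\|u\|^2,\qquad K^{-1}\le\lambda\le K. \tag{3}$$
Here the unit vector $\nu$ and the scalar $\lambda$ are defined by $\lambda\nu=Dg(x)^\top(y-g(x))/\|y-g(x)\|$. This follows from Taylor's formula, the invertibility of $Df$, and the inequality $\|a+b\|\le\|a\|+a\cdot b/\|a\|+\|b\|^2/(2\|a\|)$.

Fix $r>0$ smaller than $\delta$, $1/(8K)$ and the radius of $Q$. Put $\kappa=r/88$.

For $s>1$ close to $1$, let $P_s$ be the smallest RIS of $f$ with disturbance bound $s\delta$ that contains $sQ$. These sets lie in a fixed compact subset of $\operatorname{int}\mathbb X$. They decrease as $s\downarrow1$, so they converge in the Hausdorff metric. Set
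$$g(x)=f(sx)/s,\qquad P^-=P_s/s,\qquad P^+=P_{s^2}/s .$$
Then $P^-=\mathcal A_g(Q)\subseteq P^+\subset\mathbb X$ and $g(P^+)+s\delta\mathbb B\subseteq P^+$. Both sets are unions of $r$-balls. In this section, write
$$d=\operatorname{dist}(\cdot,P^-),\qquad e=\operatorname{dist}(\cdot,\mathbb R^n\setminus P^+),\qquad \sigma=e\circ g-\delta,\qquad t_*=\max_{P^+}d .$$
The slack $\sigma$ is $K$-Lipschitz and positive on $P^+$, and $t_*\to0$ as $s\downarrow1$. All assertions below are for $s$ sufficiently close to $1$.

For $x\in P^+$, apply (3) with $y$ a point of $\partial P^+$ nearest to $g(x)$. This gives a unit vector $\nu_x$ such that
$$\nu_x\cdot u\le K\big(\sigma(x)+\|u\|^2\big)\qquad\text{whenever }x+u\in P^+. \tag{4}$$
Taking $u$ along $\nu_x$ yields
$$\sigma(x)\ge\frac1{2K}\min\Big\{e(x),\frac1{2K}\Big\}. \tag{5}$$

Call $x\in P^+$ *tight* if $\sigma(x)\le18K^4d(x)^2$. The tight points form a compact set on which $d>0$. Near a tight point, the boundaries of $P^-$ and $P^+$ are almost parallel at the scale $\sqrt{d(x)}$.

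**Lemma 4** (proved in Appendix B). *Let $x$ be tight, $t=d(x)$ and $\nu=\nu_x$. Let $x+u\in P^+$ with $\|u\|\le\frac23\kappa\sqrt t$.*

1. *If $x+u\in P^-$, then $\nu\cdot u\le-t/2$.*
2. *If $\nu\cdot u\le-t/4$, then $\sigma(x+u)\ge|\nu\cdot u|/(4K)$.*
3. *If $x+u$ is tight, then $\nu\cdot u>-t/4$ and $t/4\le d(x+u)\le4Kt$.*
4. *If an $r$-ball in $P^+$ with center $o$ contains a point $z$ with $\|z-x\|\le\sqrt{t_*}$, then $\nu\cdot(z-o)\ge r/2$.*

Suppose that item 4 applies to $z$ and several tight points, with vectors $\nu_i$. Expanding the square gives
$$\Big\|z-\sum_ia_i\nu_i-o\Big\|\le r-\frac a4\qquad\text{if }a_i\ge0,\quad a=\sum_ia_i\le\frac r2 . \tag{6}$$

### B. The perturbation

**Lemma 5.** *There is a smooth map $h\colon\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *As $s\downarrow1$, the map $h-\mathrm{id}$ tends to zero in $C^2$ and stays bounded in $C^3$.*
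2. *$h(B)\supseteq B$ for every $r$-ball $B\subseteq P^-$.*
3. *$\sigma(h(x))>K^2d(x)^2$ for all $x\in P^+$.*

*Proof.* Select tight points $x_1,x_2,\dots$ successively, writing $t_i=d(x_i)$ and $\nu_i=\nu_{x_i}$. Each $x_j$ maximizes $d$ among the tight points outside the open balls of radius $\kappa\sqrt{t_i}/4$ about the earlier $x_i$. The process stops, because $d$ is bounded below on the tight set.

Let $\psi\colon\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\frac14\mathbb B$, and supported in $\frac13\mathbb B$. With $M=2^{11}K^5$, define
$$U_i(x_i+u)=Mt_i\Big(\nu_i\cdot u+\frac{t_i}2\Big)\,\psi\Big(\frac u{\kappa\sqrt{t_i}}\Big),\qquad h=\mathrm{id}-\sum_iU_i\nu_i .$$

*Item 1.* If the supports of $U_i$ and $U_j$ meet and $i<j$, then $t_i/4\le t_j\le t_i$ by Lemma 4(3). The centers are separated, so a volume count bounds the overlap of the supports in terms of $n$ alone. Moreover, $\|D^kU_i\|=O(t_i^{(3-k)/2})$ for $k\le3$. This proves item 1.

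*Item 2.* By Lemma 4(1), every $U_i$ is nonpositive on $B$. Fix $z\in B$ and let $\rho=\sup\sum_i|U_i|=O(t_*^{3/2})$. By Lemma 4(4) and (6), the map
$$x\mapsto z+\textstyle\sum_iU_i(x)\nu_i$$
sends $B\cap(z+\rho\mathbb B)$ into itself. Brouwer's theorem gives a fixed point $x$, and $h(x)=z$.

*Item 3.* Fix $x\in P^+$. Put $a=\sum_iU_i(x)_+$ and $x'=x-\sum_iU_i(x)_+\nu_i$. Applying (6) to an $r$-ball in $P^+$ that contains $x$ gives $e(x')\ge a/4$. By (5),
$$\sigma(x')\ge\frac a{8K},\qquad \sigma(x)\le\sigma(x')+Ka\le9K^2\sigma(x').$$
If $U_i(x)<0$, Lemma 4(2) gives $|U_i(x)|\le4KMt_*\sigma(x)$. Since the overlap is bounded, $K\|h(x)-x'\|\le\sigma(x')/2$ for small $t_*$. Therefore
$$\sigma(h(x))\ge\frac{\sigma(x')}2\ge\max\Big\{\frac{\sigma(x)}{18K^2},\frac a{16K}\Big\}.$$
If $x$ is not tight, the first term exceeds $K^2d(x)^2$. If $x$ is tight, it lies within $\kappa\sqrt{t_i}/4$ of some $x_i$. Lemma 4(3) then gives $a\ge Mt_i^2/4\ge Md(x)^2/(64K^2)$, so the second term exceeds $K^2d(x)^2$. ∎

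**Theorem 6.** *Let $n\ge1$, $\delta>0$ and $\alpha\in[0,1)$.*

1. *For each closed ball $Q\subset\operatorname{int}\mathbb X$ of positive radius, the maps for which $\mathcal A_f(Q)$ has a certificate form an open and dense subset of $\mathcal F^\alpha$.*
2. *On an open and dense subset of $\mathcal F^\alpha$, every minimal RIS in $\mathbb X$ has a certificate. In particular, it is exponentially stable, and $\ell_p$-stable for every $p>0$.*

*Proof.* Openness is part of Lemma 2. Smooth maps are dense in $\mathcal F^\alpha$, so take $f$ smooth and put $\tilde f=g\circ h$. By Lemma 5(1), $\tilde f\to f$ in $C^{2,\alpha}$ as $s\downarrow1$.

Let $\tilde{\mathcal A}=\mathcal A_{\tilde f}(Q)$. Lemma 5(3) says that
$$e(\tilde f(x))>\delta+K^2d(x)^2\qquad\text{for all }x\in P^+. \tag{7}$$
Hence $\tilde{\mathcal A}\subseteq P^+$. If $X\subseteq P^-\cap\tilde{\mathcal A}$ is a union of $r$-balls, then $g(X)\subseteq\tilde f(X)$ by Lemma 5(2). So $g(X)+\delta\mathbb B$ is another such union. Starting from $Q$, we obtain $P^-\subseteq\tilde{\mathcal A}$.

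Let $(x,y)$ be a front step of $\tilde{\mathcal A}$, and take $\lambda,\nu$ from (3) for $\tilde f$. Then $\lambda$ is the multiplier of the step. Since $y$ lies on the front, (3) gives $\nu\cdot u\le K\|u\|^2$ whenever $x+u\in\tilde{\mathcal A}$. Thus the open ball of radius $1/(2K)$ about $x+\nu/(2K)$ misses $P^-$, and
$$d(x+b\nu)\ge b\qquad\text{for }0\le b\le1/(2K).$$
Because $d\le t_*$ on $P^+$, it follows that $e(x)\le t_*$. Apply (7) and (3) at $x'=x+e(x)\nu\in P^+$:
$$\delta+K^2e(x)^2<e(\tilde f(x'))\le e(y)+\|y-\tilde f(x')\|\le e(y)+\delta-\lambda e(x)+K^2e(x)^2 .$$
So $\lambda e(x)<e(y)$, and Lemma 3 proves item 1.

For item 2, take the $(\delta/3)$-balls centered at a finite $(\delta/3)$-net of $\mathbb X$, keeping those contained in $\operatorname{int}\mathbb X$. Every minimal RIS in $\mathbb X$ contains one of these balls $Q$, and so equals $\mathcal A_f(Q)$. Intersect the corresponding open dense sets. ∎

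## VI. A smooth counterexample

Fix $p>0$ and an even integer $q\ge p+1$. The construction has a scalar height $Y$ which, under extremal disturbances, obeys
$$Y_{i+1}=G(Y_i)+\eta(\tau-\ell_i),\qquad G(Y)=Y-(Y_+)^q .$$
Here $\tau$ is an affine function of $\delta$, and the numbers $\ell_i$ are produced by a machine running in the other coordinates. For every $\tau\in(0,1]$, some run of the machine has mean exactly $\tau$, and the height is neutral along it.

Runs with a smaller mean reach greater heights. The main task is to show that steering from such a run to the neutral one costs more height than was gained.

### A. Words with a prescribed mean

Let $\mathsf M$ be the adjacency matrix of the path with $N$ vertices, where $N$ is even. Its eigenvalues are $2\cos(k\pi/(N+1))$ for $k\in[1;N]$. So $\|\mathsf M\|<2$, and $\theta=2\sin(\pi/(2N+2))$ is an eigenvalue. Fix $N$ so that
$$\theta\le2^{-12q},$$
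and let $\omega$ be the eigenvector for $\theta$ with $\omega_1=1$. The *value* of $v\in\mathbb Z^N$ is $\omega\cdot v$.

A *digit* is an element of $[0;\bar t]$, where $\bar t=\lceil2/\theta\rceil$. Fix an integer $Z\ge4(\|\omega\|_1+\bar t)$. For a digit $t$, define, with componentwise rounding,
$$S_0^t(v)=\lfloor\mathsf Mv/2\rfloor+Z\mathbf e_1,\qquad S_1^t(v)=\lceil\mathsf Mv/2\rceil+(t-Z)\mathbf e_1 .$$

Given digits $t_1,t_2,\dots$, the *$0$-block* of $v$ is the one-letter word $v$. The *$j$-block* of $v$ is the $(j-1)$-block of $S_0^{t_j}(v)$ followed by that of $S_1^{t_j}(v)$. Put
$$\tau_j=\sum_{i=1}^jt_i\,\theta^{i-1}2^{-i},\qquad\tau=\lim_j\tau_j .$$
The *balance* of a word is the sum of $\tau-\omega\cdot v$ over its letters $v$.

**Lemma 7.** *There is a nonempty finite set of letters $\mathcal L\subset\mathbb Z^N$, with values in $[-2Z,2Z]$, that is preserved by all $S_b^t$. For every digit sequence, the $j$-block of a letter has balance of modulus at most $C_0\theta^j$, where $C_0=\bar t+2Z$. The first half of a $(j+1)$-block has nonpositive balance.*

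*Proof.* Let $\mathcal L$ consist of the $v$ with $|\omega\cdot v|\le2Z$ and $\|v\|\le R_1$. Since $\|\mathsf M\|<2$, the second bound is preserved if $R_1$ is large. The values of $S_0^t(v)$ and $S_1^t(v)$ differ from $Z$ and $-Z$, respectively, by at most $\theta Z+\|\omega\|_1+\bar t\le Z/2$. So the first bound is preserved, and $\omega\cdot S_0^t(v)\ge\bar t$.

These two values add up to $\theta\,\omega\cdot v+t$. By induction, the values in the $j$-block of $v$ add up to $\theta^j\omega\cdot v+2^j\tau_j$. Its balance is therefore $2^j(\tau-\tau_j)-\theta^j\omega\cdot v$. Both claims follow from $0\le2^j(\tau-\tau_j)\le\bar t\,\theta^j$. ∎

Every $\tau\in(0,1]$ has a digit sequence with $\tau_j<\tau$ for all $j$: choose each digit as large as possible subject to this inequality.

### B. A stack machine

The machine has three infinite stacks, indexed by $\mathbb Z/3$. An *item* is a tuple $(b,\gamma,t,v)$, consisting of a flag $b\in\{0,1\}$, a sign $\gamma$, a digit $t$ and a letter $v$.

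A *move avoiding stack $c$ with direction $\epsilon=\pm1$* takes the top item of stack $c+\epsilon$ to stack $c-\epsilon$. Let $(b',\gamma',t',v')$ be the item on which it is placed. The moved item is updated as follows:
$$\begin{aligned}(0,\gamma,t,v)&\mapsto(1,-1,t,v)&&\text{(a lift)},\\(1,\gamma,t,v)&\mapsto(0,-\gamma',t,S_{b'}^{t'}(v'))&&\text{(a landing)}.\end{aligned}$$

A *run with orientation $\varepsilon=\pm1$* is a sequence of moves, numbered from $1$, obeying three rules.

- The avoided stacks satisfy $c_{k+1}=c_k-\varepsilon$.
- Every odd move has direction $\varepsilon$.
- Every even move has direction $\varepsilon\gamma$, where $\gamma$ is the updated sign of the item moved just before.

The initial contents of the stacks are arbitrary.

One *step* consists of four moves with $\varepsilon=1$ and $c_1=0$. The stacks are then renumbered cyclically so that the next move again avoids stack $0$. A step depends only on the *label*, which is the list of the top four items of each stack. An *itinerary* is the sequence of labels along consecutive steps.

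As the next proof shows, exactly one odd move in each step is a landing. The letter it produces is the *output* of the step.

**Lemma 8.**

1. *In $k\ge1$ steps, the height of each stack changes by at most $2\log_2k+6$.*
2. *An itinerary of length at least $2^{j+1}$ determines digits $t_1,\dots,t_j$ and a class of times modulo $2^j$, called $j$-boundaries. Any subinterval of length at least $2^{j+1}$ determines the same data. Every $j$-boundary is a $(j-1)$-boundary.*
3. *From any $j$-boundary at least $2^{j+1}$ steps after the start, the next $2^j$ outputs form a $j$-block for these digits.*
4. *Every infinite digit sequence is realized by some run.*

*Proof.* All odd moves carry the same item, which we call item $0$. Indeed, an odd move $k$ ends on stack $c_k-\varepsilon$, which move $k+1$ avoids and from which move $k+2$ starts. This item alternates between lifts and landings.

Delete item $0$ and all odd moves. Delete move $2$ as well if move $1$ is a landing. We claim that what remains is a run with orientation $-\varepsilon$. The even moves never read item $0$, and their avoided stacks advance by $-2\varepsilon=\varepsilon$. If the odd move $k$ is a lift, move $k+1$ has direction $-\varepsilon$. Moves $k+1$ and $k+2$ then both end on stack $c_k$. So item $0$ lands on the item just moved, whose sign is $\gamma'$, say, and move $k+3$ has direction $-\varepsilon\gamma'$. These are the three rules for orientation $-\varepsilon$.

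Each deletion at least halves the number of moves and alters each height change by at most $2$. Since $k$ steps contain $4k$ moves, item 1 follows.

Iterating the deletion identifies distinct items $0,1,2,\dots$. Let $t_j$ be the digit of item $j$, which never changes. In the original numbering, item $j$ moves at the times $m_j+2^{j+1}\mathbb Z_{\ge0}$, where
$$m_0=1,\qquad m_{j+1}-m_j\in\{2^j,\,3\cdot2^j\}.$$
Thus $m_j<3\cdot2^j$. One of the first two of these moves is a landing, and it occurs before move $5\cdot2^j$.

Suppose that item $j\ge1$ lands at move $m\ge m_j$ and receives the letter $v$. Then item $j-1$ lands on it at moves $m+2^{j-1}$ and $m+2^{j-1}+2^{j+1}$, receiving $S_0^{t_j}(v)$ and $S_1^{t_j}(v)$. By induction, the $2^j$ outputs from move $m+2^j-1$ onward form the $j$-block of $v$. Define the $j$-boundaries as the class of the step containing that move. This gives item 3 and the nesting of the boundaries.

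The itinerary displays every moved item, so it determines the $m_j$, the $t_j$ and the landing times. Deletion turns a tail of a run into a tail of the reduced run. This proves item 2.

Digits do not affect the directions of the moves. We can therefore take any run and assign the digits of its items freely, which proves item 4. ∎

### C. Smooth realization

Encode items injectively by vectors $c(\iota)\in\{-1,1\}^\mu$. Put $\phi_\iota(\xi)=c(\iota)+\xi/4$, and let $\phi_u$ be the composition along a word $u$ of items, with the top item outermost. An infinite stack $\iota_0\iota_1\cdots$ is encoded by $\sum_i4^{-i}c(\iota_i)$. Triples of stacks then form a Cantor set $\mathcal C\subset\mathbb R^{3\mu}$.

A label $(u_0,u_1,u_2)$ has an *inner box* $\prod_c\phi_{u_c}([-2,2]^\mu)$ and an *outer box* $\prod_c\phi_{u_c}([-3,3]^\mu)$. The outer boxes are pairwise disjoint, and the interiors of the inner boxes cover $\mathcal C$.

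A step replaces each $u_c$ by a word $u_c'$ and permutes the stacks. On an outer box, let $T$ apply $\phi_{u_c'}\circ\phi_{u_c}^{-1}$ to each stack and then that permutation. Let $\ell$ be the value of the output there. Extend $T$ and $\ell$ to bounded smooth maps on $\mathbb R^{3\mu}$, with $|\ell|\le2Z$.

**Lemma 9** (proved in Appendix C). *Let $x_0,\dots,x_{k-1}$ lie in inner boxes and satisfy $\|x_{i+1}-T(x_i)\|\le4^{-10}k^{-5}$. Then their labels form an itinerary.*

The exponent $5$ does not depend on $\theta$. This is what allows the cost of steering to exceed the gain.

Choose three more smooth functions.

- $\chi\colon\mathbb R^{3\mu}\to[0,1]$ vanishes on $\mathcal C$ and equals $1$ outside the inner boxes.
- $\varphi\colon\mathbb R^2\to\mathbb R$ satisfies $0\le\varphi(z)\le\|z\|$, with $\varphi(z)=\|z\|$ for $\|z\|\ge1$.
- $\zeta\colon\mathbb R\to\mathbb R$ is nondecreasing, with $\zeta(s)\ge s$ everywhere, $\zeta(s)=s$ for $s\ge-2$, and $\zeta(s)=-3$ for $s\le-4$.

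Fix $R\ge10$ such that $\frac R4\mathbb B$ contains $\mathcal C$ and the range of $T$. Let $\eta=a^q/C_0$, where $a\in(0,1/4]$ will be chosen small, independently of $\tau$.

For a state $\mathbf x=(x,z,y)\in\mathbb R^{3\mu}\times\mathbb R^2\times\mathbb R$, define its *height* $Y=y+\varphi(z)$, and set
$$\Phi(\mathbf x)=Y-(Y+z_1^2)^q-\eta\,\ell(x)-\chi(x),\qquad f(\mathbf x)=\big(T(x),\,0,\,\zeta(\Phi(\mathbf x))-\sqrt2R\big). \tag{8}$$
Since $(Y+z_1^2)^q\ge(Y_+)^q$, we have $\Phi\le G(Y)-\eta\ell-\chi\le2$. So $f$ is smooth and bounded.

From now on, fix $\tau\in(0,1]$, target digits $t_1,t_2,\dots$ with $\tau_j<\tau$ and $\tau_j\to\tau$, and
$$\delta=R+\eta\tau/\sqrt2 .$$

From any state, a step with zero disturbance leads to a state with $\Phi\le-4$. One more step reaches $\mathbf x_{\rm low}=(0,0,-3-\sqrt2R)$. Hence the closure $\mathcal A$ of the set reachable from $\mathbf x_{\rm low}$ is the only minimal RIS.

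### D. A neutral orbit

Call a state *tuned* if $x\in\mathcal C$ and $z_1^2=(-Y)_+$. A tuned state has $\Phi=G(Y)-\eta\ell(x)$.

A *greedy step* uses a disturbance $(w_x,w_z,w_y)$ with $w_x=0$ and $w_y=\|w_z\|=\delta/\sqrt2$. The new height is $\zeta(\Phi)+\eta\tau\ge-3$, whatever the direction of $w_z$. When $x\in\mathcal C$, we choose this direction so that the new state is tuned.

Consider an itinerary with outputs of values $\ell_i$ and with the target digits $t_1,\dots,t_j$. Define
$$\beta_j(i)=\sum_{m=b}^{i-1}(\tau-\ell_m),$$
where $b\le i$ is the last $j$-boundary. Thus $\beta_0=0$. Away from the ends of the itinerary, Lemmas 7 and 8 give
$$-C_0\theta^{j-1}\le\beta_j(i)-\beta_{j-1}(i)\le0,\qquad|\beta_j(i)+\tau-\ell_i-\beta_j(i+1)|\le C_0\theta^j. \tag{9}$$
The second expression vanishes unless $i+1$ is a $j$-boundary.

**Lemma 10.** *There is a $T$-orbit $(x_i^*)_{i\in\mathbb Z}$ in $\mathcal C$ with the target digits, such that $\mathcal A$ contains a tuned state $\mathbf x^*$ over $x_0^*$ with height in $[0,1/4]$. Along this orbit, $\beta=\lim_j\beta_j$ takes values in $[-2C_0,0]$.*

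*Call $\Delta=Y-\eta\beta(i)$ the excess of a state over $x_i^*$. A greedy trajectory from a tuned state with excess in $(0,3/4]$ has $\Phi\ge-2$, and its excesses are nonincreasing and satisfy*
$$\Delta_k\ge c\,(k+1)^{-1/(q-1)} \tag{10}$$
*for some $c>0$.*

*Proof.* From $\mathbf x_{\rm low}$, use $w_x$ alone to reach a configuration with digits $t_1,\dots,t_j,0,0,\dots$, and then take greedy steps. The height stays at most $1/4$, because $G(Y)\le\frac14-4^{-q}$ for $Y\le\frac14$ and $C_0\eta\le4^{-q}$.

While the height is negative, $Y_{i+1}\ge Y_i+\eta(\tau-\ell_i)$. By Lemmas 7 and 8, the outputs have mean $\tau_j<\tau$. So the height is nonnegative at some time $i_j\ge j$.

Shift this time to $0$ and pass to a convergent subsequence as $j\to\infty$. This gives $\mathbf x^*$ and $(x_i^*)$. The labels converge, so the limit orbit has the target digits. By (9), $\beta$ exists, has the stated range, and satisfies $\beta(i+1)=\beta(i)+\tau-\ell_i$.

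A tuned state with excess $\Delta\in(0,3/4]$ has $Y\le\Delta$ and $\Phi\ge-3C_0\eta\ge-2$. The next excess is therefore $\Delta-(Y_+)^q\in[\Delta-\Delta^q,\Delta]$. Hence $\Delta_k^{1-q}$ has bounded increments, which gives (10). ∎

### E. The cost of steering

**Lemma 11.** *If $a$ is sufficiently small, independently of $\tau$, then no tuned state over any $x_i^*$ with excess in $(0,3/4]$ is reachable from $\mathbf x_{\rm low}$.*

*Proof.* Suppose that such a state is reachable, and continue greedily from it. There is a last time at which $\Phi<-2$. Call it $-1$, and shift the indices of $x^*$ accordingly. Then $Y_0\le-1$. Put
$$\ell_i=\ell(x_i),\qquad E_i=\chi(x_i)+\frac{\|w_{x,i}\|^2}{2\delta}\quad(i\ge0),\qquad E_{-1}=1 .$$
Only finitely many $E_i$ are nonzero. Since $w_y+\|w_z\|\le\sqrt{2(\delta^2-\|w_x\|^2)}$,
$$Y_{i+1}\le G(Y_i)+\eta(\tau-\ell_i)-E_i\qquad(i\ge0). \tag{11}$$

*Step 1: the depth to which the machine is reliable.* Let $c_0=4^{-20}/(2R+2)$. By Lemma 9, any $k$ consecutive times at which $E_m<c_0k^{-10}$ carry an itinerary. Define
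$$r_m=(c_0/E_m)^{1/10}\in(0,\infty],\qquad\rho(i)=\min_{m\ge-1}\big(r_m+|i-m|\big).$$
The function $\rho$ is $1$-Lipschitz.

If $\rho(i)>4$, the window $|m-i|\le\rho(i)/4$ contains only nonnegative times. It has at most $\rho(i)/2+1<3\rho(i)/4$ elements, and $r_m\ge3\rho(i)/4$ on it. So it carries an itinerary.

Let $l(i)$ be the largest $l\ge1$ with $\rho(i)\ge2^{l+5}$, or $0$ if there is none. By Lemma 8, the window determines digits and boundaries up to level $l(i)$. We have $|l(i+1)-l(i)|\le1$, and consecutive windows agree up to level $l'=\min\{l(i),l(i+1)\}$.

Let $J(i)\le l(i)$ be the largest level up to which these digits equal the target digits. The estimates (9) hold at the levels concerned. At level $0$ they need no itinerary, since $|\tau-\ell|\le C_0$ everywhere. Put
$$a_j=2^{-12j}a,\qquad D_i=G(Y_i)-\eta\,\beta_{J(i)}(i)-a_{J(i)} .$$
Our choices of $\theta$ and $\eta$ give
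$$C_0\eta\,\theta^j\le a_j^q\le a_j . \tag{12}$$
Also $D_0\le-1=-E_{-1}$, because $\rho(0)\le2$.

*Step 2: one-step estimates.* Call $i$ a *mismatch time* if $J(i)<l(i)$, and a *match time* otherwise.

At a mismatch time, $J(i+1)=J(i)=:J$. If $i+1$ is not a $J$-boundary, (11) gives $D_{i+1}\le D_i-E_i$. If it is, then (9), (11) and (12) give $Y_{i+1}\le D_i-E_i+a_J+a_J^q$. Since $G(Y)\le\max\{a_J,Y-a_J^q\}$, in both cases
$$D_{i+1}\le\max\{0,\,D_i-E_i\}. \tag{13}$$

At a match time, both $J(i)$ and $J(i+1)$ lie in $\{l',l'+1\}$. Compare both $\beta$-terms with $\beta_{l'}$, using (9) three times. Together with (11), (12) and $\rho(i)<2^{l'+7}$, this gives
$$D_{i+1}\le D_i-E_i+4a_{l'}\le D_i-E_i+2^{86}a\,\rho(i)^{-12}. \tag{14}$$

*Step 3: the disturbances pay for the errors.* Let $i_0$ be the last mismatch time with $D_{i_0+1}\le0$, or $-1$ if there is none. It is finite, because all late windows lie on the orbit $x^*$.

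Charge the error in (14) at each match time $i>i_0$ to an index $m$ that attains the minimum in $\rho(i)$. If $i_0\ge0$, then $m>i_0$. Otherwise $\rho$ would increase with slope $1$ on $[i_0;i]$. The level $l$ would then be nondecreasing there, and the wrong digit seen at time $i_0$ would still be seen at time $i$.

The $r_m$ have a positive lower bound depending only on $R$. So the total charged to $m$ is at most
$$2^{86}a\sum_{k\in\mathbb Z}(r_m+|k|)^{-12}\le C(R)\,a\,r_m^{-10}=\frac{C(R)\,a}{c_0}\,E_m .$$
Choose $a\le c_0/C(R)$, so that this is at most $E_m$.

At mismatch times after $i_0$, inequality (13) reads $D_{i+1}\le D_i-E_i$. Sum these inequalities and (14) over the times after $i_0$. If $i_0=-1$, the charge to $m=-1$ is covered by $D_0\le-E_{-1}$. We obtain $D_i\le0$ for all large $i$.

*Step 4: contradiction.* For large $i$, we have $J(i)=l(i)$ and $\rho(i)\ge i/2$. The excess at time $i+1$ is therefore
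$$G(Y_i)-\eta\beta(i)\le a_{l(i)}+\eta\,|\beta_{l(i)}(i)-\beta(i)|\le3a_{l(i)}=O(i^{-12}).$$
This contradicts (10). ∎

**Theorem 12.** *For every $p>0$, there are a dimension $n$, a bounded $C^\infty$ map $f\colon\mathbb R^n\to\mathbb R^n$, and an interval $I\subset(0,\infty)$ of positive length with the following property. For every $\delta\in I$, system (1) has exactly one minimal RIS $\mathcal A$, and there are trajectories starting arbitrarily close to $\mathcal A$ with*
$$\sum_{k\ge0}\operatorname{dist}(\mathbf x_k,\mathcal A)^p=\infty .$$
*In particular, $\mathcal A$ is neither $\ell_p$-stable nor exponentially stable.*

*Proof.* Take $f$ from (8) and $I=(R,R+\eta/\sqrt2]$. Raise the last coordinate of $\mathbf x^*$ by any amount in $(0,1/8]$. The result $\mathbf x_0$ is tuned and has excess in $(0,1/2]$. Let $(\mathbf x_k)$ be its greedy trajectory, with excesses $\Delta_k$. We claim that
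$$\operatorname{dist}(\mathbf x_k,\mathcal A)\ge c_1\Delta_{k+1}$$
for some $c_1>0$ independent of $k$.

If this fails, some state $\mathbf x=(x,z,y)$ reachable from $\mathbf x_{\rm low}$ lies within $c_1\Delta_{k+1}$ of $\mathbf x_k$. From $\mathbf x$, apply
$$w_x=x_{k+1}^*-T(x),\qquad w_y=\|w_z\|=\sqrt{(\delta^2-\|w_x\|^2)/2},$$
with the direction of $w_z$ chosen to make the new state tuned. The map $f$ is Lipschitz on bounded sets. So for small $c_1$, the new height differs from that of $\mathbf x_{k+1}$ by at most $\Delta_{k+1}/2$. We have reached a tuned state over $x_{k+1}^*$ with excess in $(0,3/4]$, contrary to Lemma 11.

The claim and (10) give $\operatorname{dist}(\mathbf x_k,\mathcal A)\ge c'(k+2)^{-1/(q-1)}$. Since $p\le q-1$, the series diverges, and (2) fails. ∎

**Remark 2.** For this system, the value function $\mathcal V$ of [1] with exponent $\bar p=p$ is infinite at points arbitrarily close to $\mathcal A$, for every $\delta\in I$. By Lemma 2, $\mathcal A$ has no certificate at any of these bounds.

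## VII. Conclusion

For additive disturbances in a ball, the stability hypothesis and the initial ROA required in [1] are available for the minimal RISs of a $C^{2,\alpha}$-open and dense set of locally invertible maps with a trapping region. This holds in every dimension, and a terminating search finds the ROA. Adjusting only the disturbance bound can fail on a whole interval, even for a $C^\infty$ map.

Our perturbations are bounded in $C^3$ but are not shown to be small there, so density in $C^r$ for $r\ge3$ is not settled here. The map in Theorem 12 is noninvertible, and its dimension depends on $p$. We do not know whether a smooth invertible or an analytic counterexample exists, or whether one smooth map can defeat every $p$ on an interval of bounds.

## Appendix A. Proof of Lemma 1

Let $x'\in\mathcal A$ be nearest to $x$. Taylor's formula gives
$$\|w+f(x)-f(x')\|^2\le\delta^2+2\|Df(x)^\top w\|\,d(x)+2\delta K_f\,d(x)^2 .$$
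The claim follows from $\sqrt{\delta^2+s}\le\delta+s/(2\delta)$ and $f(x')+\delta\mathbb B\subseteq\mathcal A$. ∎

## Appendix B. Proof of Lemma 4

Translate $x$ to the origin, and call $\nu\cdot u$ the level of $u$. For small $t_*$, we have $\sigma(x)\le t$.

Let $B\subseteq P^+$ be an $r$-ball with center $o$, and put $\xi=o+r\nu$. Then $B=\{\Theta\le0\}$, where
$$\Theta(u)=\|u-\xi\|^2+2r\,\nu\cdot(u-\xi).$$
For $z\in B$, this gives $\|\xi\|^2\le2\|z\|^2+4r\,\nu\cdot(\xi-z)$. Applying (4) to $\xi$ and using $4rK\le1/2$, we obtain
$$\|\xi\|^2\le4\|z\|^2+t-8r\,\nu\cdot z. \tag{15}$$
If $\|z\|\le\sqrt{t_*}$, then $z$ and $\xi$ are both small, so $\nu\cdot(z-o)=r+\nu\cdot(z-\xi)\ge r/2$. This is item 4.

Call $\kappa\sqrt t\,\mathbb B$ the cell. Suppose that $z\in B$ lies in the cell and has level at least $-t$. Then $\|\xi\|^2\le6t$ by (15). For every $u$ in the cell,
$$\Theta(u)-\Theta(z)\le2r\,\nu\cdot(u-z)+11\kappa t=2r\big(\nu\cdot(u-z)+t/16\big).$$
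So $B$ contains every point of the cell whose level is at most $\nu\cdot z-t/16$. This has three consequences within the cell.

- **(a)** Points of level at most $-t/16$ lie in $P^+$. To see this, take $z=0$.
- **(b)** Points of level at most $-2t$ lie in $P^-$. To see this, take $z\in P^-$ nearest to the origin, and $B\subseteq P^-$.
- **(c)** Points of $P^-$ have level at most $-t/2$. Otherwise $-\frac9{16}t\nu$ would lie in $P^-$, contradicting $d(x)=t$.

Item 1 is (c). For item 2, (a) shows that the ball of radius $|\nu\cdot u|/2$ about $u$ lies in $P^+$, and (5) applies.

For item 3, (4) bounds the level of $u$ by $2Kt$. By (b), $u-4Kt\nu\in P^-$, so $d(u)\le4Kt$. If $u$ is tight, then $\sigma(u)\le18K^4(4Kt)^2<t/(16K)$ for small $t_*$. Item 2 therefore forces $\nu\cdot u>-t/4$, and (c) gives $d(u)\ge t/4$. ∎

## Appendix C. Proof of Lemma 9

Let $H=[-3,3]^\mu$. The sets $\phi_\iota(H)$ are disjoint subsets of $H$. So each $\xi\in H$ has a unique maximal word, finite or infinite, such that $\xi\in\phi_u(H)$ for all its finite prefixes $u$. The maximal word of $\phi_u(\xi)$ is $u$ followed by the maximal word of $\xi$.

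On an outer box, $T$ therefore transforms the three maximal words exactly as one step of the machine does. After padding finite words at the bottom, it follows that the labels of any exact $T$-orbit in the outer boxes form an itinerary.

We show by induction that $T^i(x_0)$ lies in the outer box with the same label as $x_i$. Suppose that this holds before time $i$. Then the same affine branches of $T$ act on both sequences, and they follow an itinerary. By Lemma 8(1), the linear part of a composition of at most $k$ consecutive branches has norm at most $4^{2\log_2k+6}=4^6k^4$. Hence
$$\|x_i-T^i(x_0)\|\le k\cdot4^6k^4\cdot4^{-10}k^{-5}=4^{-4}.$$
This is the margin between an inner box and its outer box, so the induction continues. ∎
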